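# Learning Distance Metrics from Mined Triplets: A Fast Rate for New Queries in the Presence of Hubs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Unified Distance Metric Learning (UDML) method of Wu, Hoi, Zhao and He mines its training triplets from an image pool, pairing each query with its $k$ most relevant and $k$ least relevant images. These triplets are strongly dependent, and a single image can occur in a constant fraction of them. We ask what the learned metric generalizes to.

For $n$ i.i.d. queries, bounded features and any ranking rule fixed in advance, we prove that the regularized objective generalizes to a new query, mined against the same pool, at rate $O(\log(2/\delta)/n)$ with probability $1-\delta$. Up to this term and a constant factor, the training and test suboptimalities agree for all metrics simultaneously. The bound does not depend on $k$, the dimension or the tag distribution, and its order in $n$ and $\delta$ is optimal. We also give an example in which generalization to a new pool fails however large $n$ is.

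**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Distance metric learning, triplet mining, hubs, fast rates

## 1. INTRODUCTION

Large image collections rarely come with similarity judgments, so metric learning systems usually manufacture their own. In UDML [19], an image from the collection serves as a query and the others are ranked by the relevance of their tags. Each of the top $k$ is then combined with each of the bottom $k$ to form a triplet. A Mahalanobis metric is fitted by minimizing a hinge loss plus a Frobenius penalty and a graph Laplacian term.

The analysis in [19] concerns optimization on a fixed set of triplets. In this paper, we study what these triplets are worth statistically. The same images act as queries, positives and negatives, and the choice of the *least* relevant images creates hubs. Even when tags vary along a line, two extreme images are the farthest neighbors of all the others. One image can therefore change the learned metric by a constant at any sample size.

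We show that this does not harm the rate for new queries. Let $\widehat{\mathcal E}(M)$ be the suboptimality of a metric $M$ for the training objective. Let $\mathcal E(M)$ be its suboptimality when the training queries are replaced by a fresh query mined against the same pool. Suppose the $n$ queries are i.i.d., features have norm at most $R$, and the ranking rule is fixed in advance. Then, with probability $1-\delta$,

$$\mathcal E(M)\le 2\widehat{\mathcal E}(M)+O\!\left(\frac{C(C+\lambda)R^4\log(2/\delta)}{n}\right)\qquad\text{for all }M\succeq0,$$

where $C$ and $\lambda$ weight the averaged hinge loss and the averaged Laplacian term.

A bound of this form is known for independent examples [17]. Its proof localizes around a fixed optimal parameter, whereas our optimal metric is random and need not concentrate. The sharpest uniform stability bounds [10, 14, 15] need every example to have small influence, which fails here. To our knowledge, no rate was previously available for this mining scheme.

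The contributions of this paper are: (1) the uniform fast rate above, for every $k$; (2) a method for localizing around a center that is controlled by hubs; (3) a guarantee for projected stochastic gradient descent with only $n$ steps; and (4) a lower bound of matching order for $\lambda=0$, and an example showing that the pool cannot be replaced by a fresh one.

Section 2 defines the problem, Section 3 proves the upper bounds, and Section 4 shows their limits. Section 5 discusses related work and Section 6 concludes.

## 2. MINING TRIPLETS FOR METRIC LEARNING

### 2.1 Generation of Side Information

An image $y$ consists of a feature vector $x_y\in\mathbb R^d$ with $\|x_y\|\le R$, a tag vector, and a real identifier used to break ties. The queries $Z_1,\dots,Z_n$, $n\ge2$, are i.i.d. from a distribution $P$ under which the identifier has no atoms. The pool is

$$S=B\cup\{Z_1,\dots,Z_n\},\qquad N=|B|+n,$$

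where $B$ is any fixed finite set of background images, possibly empty. If distinct queries are picked at random from a larger i.i.d. collection, we condition on the remaining images and take them as $B$.

Each image $q$ determines two strict total orders on images. They are measurable and fixed in advance, and are otherwise arbitrary. In a pool $U$, the *positives* of $q$ are the first $k$ images in the first order, and its *negatives* are the first $k$ in the second. In UDML the orders are decreasing and increasing tag relevance. If $|U|<k$, both lists are padded with blank images having feature vector $0$.

Repeated images have probability zero. Where a definition needs them, pools are multisets and an inserted image precedes its copies.

A positive $y$ and a negative $y'$ give the matrix

$$A=(x_q-x_{y'})(x_q-x_{y'})^\top-(x_q-x_y)(x_q-x_y)^\top$$

and the loss $\ell_M(A)=\max\{0,1-\langle A,M\rangle\}$. Matrix norms are Frobenius norms. We have $\|A\|\le a:=6R^2$, so the loss is $a$-Lipschitz in $M$.

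Let $\mu_{q,U}$ be the uniform distribution on the $k^2$ matrices of $q$ in $U$. For a signed measure $\sigma$, write $\sigma f=\int f\,d\sigma$, and let $|\sigma|$ be its total absolute mass. For $y\in U$ put

$$\pi(y;q,U)=\tfrac1k\big(\mathbf 1\{y\text{ is a positive of }q\text{ in }U\}+\mathbf 1\{y\text{ is a negative of }q\text{ in }U\}\big).$$

We use only three properties of mining:

$$\sum_{y\in U}\pi(y;q,U)\le2,\tag{1}$$

$$|\mu_{q,U}-\mu_{q,U\setminus y}|\le2\pi(y;q,U),\tag{2}$$

$$\pi(y;q,U)\le\pi(y;q,U')\quad\text{if }y\in U'\subseteq U.\tag{3}$$

Properties (1) and (3) are immediate. For (2), deleting $y$ changes one entry of each list containing it, which changes the uniform distribution on that list by at most $2/k$. The change in a product of two distributions is at most the sum of the two changes.

### 2.2 Formulation

The distributions of a training triplet and of a fresh query's triplet are

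$$\widehat\nu=\frac1n\sum_{i=1}^n\mu_{Z_i,S\setminus Z_i},\qquad \nu=\int\mu_{q,S}\,dP(q).$$

Let $w(y,y')\in[0,1]$ be a fixed similarity, such as the cosine of nonnegative tag vectors, and set

$$\Sigma_S=\frac1{N^2}\sum_{y,y'\in S}w(y,y')(x_y-x_{y'})(x_y-x_{y'})^\top .$$

This is the Laplacian term of [19], with $\lambda$ rescaled by $N^2$. For $C>0$ and $\lambda\ge0$, define

$$\widehat J(M)=\tfrac12\|M\|^2+\lambda\langle\Sigma_S,M\rangle+C\,\widehat\nu\ell_M,\qquad J(M)=\tfrac12\|M\|^2+\lambda\langle\Sigma_S,M\rangle+C\,\nu\ell_M .$$

Let $\widehat M$ and $M^*$ be their minimizers over $M\succeq0$, and put

$$\widehat{\mathcal E}(M)=\widehat J(M)-\widehat J(\widehat M),\qquad \mathcal E(M)=J(M)-J(M^*).$$

Strong convexity gives

$$\mathcal E(M)\ge\tfrac12\|M-M^*\|^2\qquad(M\succeq0).\tag{4}$$

Throughout, $G=Ca$ and $H=(C+\lambda)a$.

### 2.3 Research Challenges

There are two obstacles. First, the terms of $\widehat\nu$ are dependent, because each query belongs to the pool of every other query. Second, a $1/n$ rate requires control of $J-\widehat J$ near $M^*$, and $M^*$ depends on the same sample. Its fluctuations can be of constant order, while the neighborhood that matters has radius of order $n^{-1/2}$.

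## 3. GENERALIZATION ANALYSIS FOR MINED TRIPLETS

### 3.1 Overview

We first write $\nu-\widehat\nu$ as a combination of hold-out errors. For each hold-out set, the retained images predict how influential each held-out image can be. We group the held-out images by this prediction and localize each group around its own center, which depends only on the more influential groups.

For a function $F$ on symmetric matrices, a center $\theta$ and a scale $\rho>0$, define the seminorm

$$[F]_{\theta,\rho}=\sup_M\frac{|F(M)-F(\theta)|}{\rho+\|M-\theta\|^2/\rho}.$$

If $F$ is $L$-Lipschitz, then $[F]_{\theta,\rho}\le L/2$.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, always with $p\ge2$. The symbol $\lesssim$ hides absolute constants. We use two standard facts [3].

- **Bounded differences.** If changing the $i$-th of several independent variables changes $V$ by at most $c_i$, then $\|V-\mathbb EV\|_p\lesssim(p\sum_ic_i^2)^{1/2}$ and $\operatorname{Var}V\le\frac12\sum_ic_i^2$. The variance bound also holds for matrix-valued $V$, by summing the Efron–Stein inequality over entries.
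- **Exponential moments.** For $V\ge0$ and $\tau>0$,

$$\mathbb Ee^{V/\tau}\le e^{\kappa/\tau}\quad\Longrightarrow\quad\|V\|_p\le\kappa+p\tau .\tag{5}$$

### 3.2 Expansion into Hold-out Errors

For $I\subseteq[n]$, let $S_I=B\cup\{Z_i:i\in I\}$, and let $P_{I^c}$ be the empirical distribution of the other queries. Below, $P$ and $P_{I^c}$ integrate over the query $q$. Put $m_0=\lfloor n/2\rfloor$.

**LEMMA 1.** *There are finitely supported signed measures $\sigma_{q,I}$ on $\{\|A\|\le a\}$, determined by $q$ and $S_I$, with $|\sigma_{q,I}|\le1$, such that*

$$\nu-\widehat\nu=\frac4nP\sigma_{q,[n]}+\sum_{m=m_0}^{n-1}\alpha_m\operatorname*{avg}_{|I|=m}(P-P_{I^c})\sigma_{q,I}.$$

*The coefficients $\alpha_m$ are deterministic and positive, and $\sum_m\alpha_m(n-m)^{-1/2}\le13/\sqrt n$.*

PROOF. For $|I|=m_0$ let $\sigma_{q,I}=\mu_{q,S_I}$. For $|I|>m_0$ let

$$\sigma_{q,I}=\frac14\sum_{j\in I}\big(\mu_{q,S_I}-\mu_{q,S_{I\setminus j}}\big).$$

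Then $|\sigma_{q,I}|\le1$ by (1) and (2).

Define $\Gamma_m=\operatorname{avg}_{|I|=m}(P-P_{I^c})\mu_{q,S_I}$. By the definitions,

$$\nu-\widehat\nu=\tfrac4nP\sigma_{q,[n]}+\Gamma_{n-1}.$$

Choose $I$ of size $m$, $j\in I$ and $i\notin I$ uniformly at random. Then $(I\setminus j,i)$ is a uniform pair consisting of an $(m-1)$-set and an index outside it. Hence, for $m_0<m<n$,

$$\Gamma_m-\Gamma_{m-1}=\frac4m\operatorname*{avg}_{|I|=m}(P-P_{I^c})\sigma_{q,I}.$$

Telescoping gives the identity with $\alpha_{m_0}=1$ and $\alpha_m=4/m\le8/n$ for $m>m_0$. The weighted sum is at most $\sqrt{2/n}+(8/n)\cdot2\sqrt{n/2}\le13/\sqrt n$. □

### 3.3 Localization around a Moving Center

In this subsection, $\sigma_q$ is a fixed family of finitely supported signed measures on $\{\|A\|\le a\}$ with $|\sigma_q|\le1$. Put $g(M,q)=\sigma_q\ell_M$, which is $a$-Lipschitz in $M$. For independent images $Y_1,\dots,Y_h$, let

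$$X(M)=\sum_{i=1}^h\big(\mathbb Eg(M,Y_i)-g(M,Y_i)\big).$$

We begin with the usual estimate for a fixed center.

**LEMMA 2.** *For deterministic $\theta$ and $\rho$, we have $\|[X]_{\theta,\rho}\|_p\lesssim a\sqrt{hp}$.*

PROOF. Let $V(r)=\sup_{\|M-\theta\|\le r}|X(M)-X(\theta)|$. Symmetrization with independent signs $\eta_i$ gives

$$\mathbb EV(r)\le2\,\mathbb E\sup_{\|M-\theta\|\le r}\Big|\sum_i\eta_i\,\sigma_{Y_i}(\ell_M-\ell_\theta)\Big|.$$

Each $\sigma_{Y_i}$ is the mean of a random measure $\zeta_i\delta_{A_i}$ with $|\zeta_i|\le1$. By Jensen's inequality we may substitute these random measures. The $i$-th summand is then $\eta_i$ times a 1-Lipschitz function of $\langle A_i,M-\theta\rangle$ that vanishes at $0$. The contraction inequality [12, Theorem 4.12] removes these functions at the cost of a factor 2, so

$$\mathbb EV(r)\le4r\,\mathbb E\Big\|\sum_i\eta_iA_i\Big\|\le4ar\sqrt h .$$

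Changing one $Y_i$ changes $V(r)$ by at most $2ar$. Thus $\|V(r)\|_p\lesssim ar\sqrt{hp}$. Splitting into dyadic shells gives $[X]_{\theta,\rho}\le\sum_{j\ge0}4^{1-j}V(2^j\rho)/\rho$, and the claim follows. □

The next lemma lets the center depend on the sample. No upper bound on the influence $\omega$ is assumed.

**LEMMA 3.** *Let $Y_1,\dots,Y_h$ be i.i.d. from $P$, and let $\omega\ge0$ be a fixed measurable function on images. Let $\theta=\theta(Y_1,\dots,Y_h)$ be a bounded symmetric matrix that moves by at most $\omega(y)+\omega(y')$ when one argument $y$ is replaced by $y'$. For $\tau>0$ put $W=h\,P\min(\omega,\tau)+p\tau$. Then, for every $\rho>0$,*

$$\big\|[X]_{\theta,\rho}\big\|_p\lesssim a\Big(\sqrt{hW/\tau}+pW/\rho\Big).$$

PROOF. *Step 1: strata.* Put $\beta=W/h$ and partition the images into

$$E_\infty=\{\omega>\tau\},\qquad E_0=\{\omega\le\min(\beta,\tau)\},\qquad E_l=\{2^{l-1}\beta<\omega\le\min(2^l\beta,\tau)\}\quad(l\ge1).$$

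Finitely many strata are nonempty, and we discard those of probability zero. Markov's inequality gives $P(E_l)\le2^{1-l}$ for finite $l$. Let $P_l=P(\cdot\mid E_l)$, and let $h_l$ count the $Y_i$ in $E_l$.

Put $\Lambda=\sum_i\min(\omega(Y_i),\tau)$ and $Q=\sum_{l<\infty}2^lh_l$. Since $e^u\le1+2u$ on $[0,1]$, (5) gives $\|\Lambda\|_p\le2W$. Also $Q\le h+2\Lambda/\beta$ and $h_\infty\le\min(h,\Lambda/\tau)\le\sqrt{h\Lambda/\tau}$. Therefore

$$\|Q\|_p\le5h,\qquad\|h_\infty\|_p\le\sqrt{2hW/\tau}.\tag{6}$$

Decompose $X=X^\circ+\sum_{l\le\infty}X_l$, where

$$X_l(M)=\sum_{i:\,Y_i\in E_l}\big(P_lg(M,\cdot)-g(M,Y_i)\big),\qquad X^\circ(M)=\sum_{l\le\infty}\big(hP(E_l)-h_l\big)P_lg(M,\cdot).$$

*Step 2: two terms that need no center.* The function $X^\circ$ is Lipschitz with constant $a\sum_l|hP(E_l)-h_l|$. This sum has mean at most $\sum_l\sqrt{hP(E_l)}\lesssim\sqrt h$, and changing one $Y_i$ changes it by at most 2. The function $X_\infty$ is $2ah_\infty$-Lipschitz. Using (6) and $p\le W/\tau$, we get

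$$\big\|[X^\circ+X_\infty]_{\theta,\rho}\big\|_p\lesssim a\sqrt{hW/\tau}.\tag{7}$$

*Step 3: one center per stratum.* Condition on the stratum label of every $Y_i$. The images remain independent, with laws $P_l$. All norms in this step are conditional on the labels.

Fix a finite $l$ with $h_l>0$. Let $\theta_l$ be the conditional mean of $\theta$ given the images in the strata above $l$, including $E_\infty$. Put

$$D_l=\|\theta-\theta_l\|,\qquad v_l=\beta\Big(\sum_{j\le l}4^jh_j\Big)^{1/2},\qquad\rho_l=\rho+v_l\sqrt p,\qquad V_l=[X_l]_{\theta_l,\rho_l}.$$

Once the higher strata are also fixed, $\theta_l$ is deterministic. Replacing an image within a stratum $j\le l$ moves $\theta$ by at most $2^{j+1}\beta$. The variance bound gives $\mathbb ED_l\le\sqrt2\,v_l$. Bounded differences and Lemma 2 then give, respectively,

$$\|D_l\|_{4p}\lesssim v_l\sqrt p,\qquad\|V_l\|_{2p}\lesssim a\sqrt{h_lp}.\tag{8}$$

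Both bounds persist after averaging over the higher strata.

For any $M$, write $r=\|M-\theta\|$ and compare both $M$ and $\theta$ with $\theta_l$:

$$\begin{aligned}|X_l(M)-X_l(\theta)|&\le V_l\Big(2\rho_l+\frac{(r+D_l)^2+D_l^2}{\rho_l}\Big)\\&\le V_l\Big(2\rho+\frac{2r^2}{\rho}+2v_l\sqrt p+\frac{3D_l^2}{v_l\sqrt p}\Big).\end{aligned}$$

Divide by $\rho+r^2/\rho$ and take the supremum over $M$. The Cauchy–Schwarz inequality and (8) give

$$\big\|[X_l]_{\theta,\rho}\big\|_p\lesssim a\Big(\sqrt{h_lp}+\frac p\rho\sqrt{h_l}\,v_l\Big).\tag{9}$$

*Step 4: summation.* By Cauchy–Schwarz, $\sum_{l<\infty}\sqrt{h_l}\le\sqrt{2Q}$. Since $v_l$ involves only the strata $j\le l$,

$$\sum_{l<\infty}\sqrt{h_l}\,v_l\le\beta\sum_{j\le l<\infty}2^{(j-l)/2}\sqrt{2^jh_j}\sqrt{2^lh_l}\le\frac{\beta Q}{1-2^{-1/2}},$$

where the last step uses $uv\le(u^2+v^2)/2$. The sum of (9) over $l$ is therefore $\lesssim a(\sqrt{pQ}+p\beta Q/\rho)$.

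Take the $L^p$ norm over the labels. By (6), the result is $\lesssim a(\sqrt{hp}+pW/\rho)$. Adding (7) completes the proof. □

### 3.4 Predicting the Influence of an Image

Lemma 3 needs the influence of an image to be bounded by a function of that image alone. Whether an image is a hub depends on the whole pool. Property (3) resolves this, because an image can only lose its place in a list as the pool grows. Define

$$\gamma_U(y)=\int\pi(y;q,U\cup y)\,dP(q).$$

**LEMMA 4.** *Fix $I$ with $m_0\le|I|<n$, and put $\omega(y)=2G\gamma_{S_I}(y)+\lambda a/n$.*

*(i) Given $S_I$, the matrix $M^*$, as a function of the other queries, satisfies the hypothesis of Lemma 3 with this $\omega$.*

*(ii) If $0<\tau\le H/p$, then $\|P\min(\omega,\tau)\|_p\lesssim H/n$, where the norm is over $S_I$.*

PROOF. (i) Suppose two 1-strongly convex functions on a convex set differ by an $L$-Lipschitz function. Adding their two inequalities of the form (4) shows that their minimizers are within distance $L$. Comparing $J$ with $\frac12\|M\|^2$ in this way gives $\|M^*\|\le H$.

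Now replace a held-out image $y$ by $y'$. By (2) and (3), $\nu$ changes by at most $2\gamma_{S_I}(y)+2\gamma_{S_I}(y')$. At most $2N$ summands of $\Sigma_S$ change, each by at most $a/N^2$. Hence $J$ changes by a function with Lipschitz constant at most $\omega(y)+\omega(y')$.

(ii) Relabel so that $I=[m]$, and write $S_j=S_{[j]}$. For $m/2<j\le m$, define

$$\xi_j=\tau^{-1}\min\{2G\gamma_{S_{j-1}}(Z_j),\tau\}\in[0,1],\qquad\bar\xi_j=\mathbb E[\xi_j\mid Z_1,\dots,Z_{j-1}].$$

Put $b=P\min(2G\gamma_{S_m},\tau)$. By (3), $\bar\xi_j\ge b/\tau$, so $\sum_j\bar\xi_j\ge mb/(2\tau)$.

First expose the images in forward order. Since $e^{-u}\le1-u/2$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\sum_j\big(\bar\xi_j/2-\xi_j\big)\le1.\tag{10}$$

Next expose them in reverse order. Condition on the unordered set $\{Z_1,\dots,Z_j\}$ and on $Z_{j+1},\dots,Z_m$. This determines every $\xi_{j'}$ with $j'>j$, and $Z_j$ is uniform on the set. By (1), the conditional mean of $\xi_j$ is at most $4G/(j\tau)\le8G/(m\tau)$. Using $e^u\le1+2u$ and conditioning successively, starting from the smallest $j$, we get

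$$\mathbb E\exp\sum_j\xi_j\le e^{16G/\tau}.\tag{11}$$

By Cauchy–Schwarz, (10) and (11) yield

$$\mathbb Ee^{mb/(8\tau)}\le\mathbb E\exp\Big(\tfrac14\sum_j\bar\xi_j\Big)\le e^{8G/\tau}.$$

So (5) gives $\|mb/8\|_p\le8G+p\tau\le9H$. Finally, $m\ge n/3$ and $P\min(\omega,\tau)\le b+\lambda a/n$. □

### 3.5 Convergence Analysis

We can now compare the two objectives.

**THEOREM 1.** *There is an absolute constant $c$ with the following property. In the setting of Section 2, let $k\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $M\succeq0$ satisfies*

$$\big|\mathcal E(M)-\widehat{\mathcal E}(M)\big|\le\varepsilon\,\mathcal E(M)+\frac{c\,C(C+\lambda)R^4\ln(2/\delta)}{\varepsilon n}.$$

PROOF. Let $p=\max\{2,\ln(1/\delta)\}$, and fix any $\rho\ge H\sqrt{p/n}$. For $I$ with $m_0\le|I|<n$, put

$$h=n-|I|,\qquad X_I(M)=h\,(P-P_{I^c})\sigma_{q,I}\ell_M,\qquad\tau=\frac Hp\sqrt{\frac hn}.$$

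Given $S_I$, both $\sigma_{q,I}$ and $\omega$ are fixed, and the held-out queries are i.i.d. By Lemma 4(i), Lemma 3 applies conditionally with $\theta=M^*$. By Lemma 4(ii), its parameter $W$ satisfies

$$\|W\|_p\lesssim hH/n+p\tau\le2p\tau .$$

Taking the $L^p$ norm over $S_I$, we obtain

$$\big\|[X_I]_{M^*,\rho}\big\|_p\lesssim a\big(\sqrt{hp}+p^2\tau/\rho\big)\le2a\sqrt{hp}.$$

The center $M^*$ and the scale $\rho$ are the same for all $I$. Since $(J-\widehat J)(M)=C(\nu-\widehat\nu)\ell_M$, Lemma 1 and Minkowski's inequality give

$$\big\|[J-\widehat J]_{M^*,\rho}\big\|_p\lesssim\frac Gn+G\sum_m\alpha_m\sqrt{\frac p{n-m}}\lesssim G\sqrt{\frac pn}.$$

By Markov's inequality, $[J-\widehat J]_{M^*,\rho}\le c_1G\sqrt{p/n}$ with probability at least $1-e^{-p}\ge1-\delta$. Here $c_1\ge1$ is absolute and does not depend on $\rho$.

Choose $\rho=(2c_1/\varepsilon)H\sqrt{p/n}$, and put $\Delta=2c_1^2GHp/(\varepsilon n)$. On this event, by $G\le H$ and (4), every $M\succeq0$ satisfies

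$$\big|\mathcal E(M)-\widehat{\mathcal E}(M)+\widehat{\mathcal E}(M^*)\big|\le\Delta+\tfrac\varepsilon2\|M-M^*\|^2\le\Delta+\varepsilon\,\mathcal E(M).$$

Taking $M=\widehat M$ shows that $0\le\widehat{\mathcal E}(M^*)\le\Delta$. Hence $|\mathcal E(M)-\widehat{\mathcal E}(M)|\le\varepsilon\mathcal E(M)+2\Delta$. The theorem follows because $p\le3\ln(2/\delta)$ and $GH=36C(C+\lambda)R^4$. □

### 3.6 Training with Stochastic Gradient Descent

Theorem 1 covers the output of any solver that returns a valid metric, whether or not the solver is stable. As an example, start from $M_0=0$ and set

$$M_t=\mathrm{PSD}\Big(M_{t-1}-\tfrac2{t+1}\nabla_t\Big),\qquad\overline M=\frac2{T(T+1)}\sum_{t=1}^Tt\,M_{t-1}.$$

Here $\nabla_t$ is the stochastic subgradient of $\widehat J$ at $M_{t-1}$ computed from one uniformly drawn mined triplet. Unlike the algorithm in [19], this version projects onto the PSD cone at every step.

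**COROLLARY 1.** *In the setting of Section 2,*

$$\mathbb E\,\mathcal E(\overline M)\lesssim\frac{(C+\lambda)^2R^4}T+\frac{C(C+\lambda)R^4}n .$$

PROOF. We have $\|\nabla_t-M_{t-1}\|\le H$, and projection onto the cone does not increase norms. By induction $\|M_t\|\le H$, so $\|\nabla_t\|\le2H$. For a 1-strongly convex objective with unbiased subgradients of norm at most $L$, this scheme has expected suboptimality at most $2L^2/(T+1)$ [11]. Thus $\mathbb E\,\widehat{\mathcal E}(\overline M)\le8H^2/(T+1)$. Apply Theorem 1 with $\varepsilon=1/2$ and integrate its tail bound. □

For $\lambda\le C$, drawing $T=n$ of the $nk^2$ triplets therefore reaches the order of the statistical error.

## 4. LIMITS OF THE GUARANTEE

### 4.1 Optimality of the Rate

**THEOREM 2.** *Let $\lambda=0$, $k\ge1$, $\delta\in(0,1/4)$ and $n\ge\max\{1,(16CR^4)^2\}\ln\frac1{4\delta}$. For every learner there is an instance with $d=1$ on which its output $M\ge0$ satisfies, with probability at least $\delta$,*

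$$\mathcal E(M)\ge\frac{2C^2R^4}n\ln\frac1{4\delta}.$$

PROOF. Give all images the same tags. Positives are the images with the largest identifiers, and negatives are those with the smallest. The background has $k$ images with feature $-R$ and identifiers above 1, and $k$ images with feature $R$ and identifiers below 0. Under $P_s$, a query has a uniform identifier in $[0,1]$ and, independently, feature $-R$ with probability $(1+s)/2$ and $R$ otherwise.

Every triplet of a query with feature $x$ has $A=-4Rx$. Hence $J(M)\ge\frac12M^2+C(1-4sR^2M)$, with equality for $0\le M\le1/(4R^2)$. Put $s_1=(n^{-1}\ln\frac1{4\delta})^{1/2}$. The assumption on $n$ gives $s_1\le1$ and $M^*=4CsR^2$ for $s\in\{0,s_1\}$.

The Kullback–Leibler divergence of $P_{s_1}^n$ from $P_0^n$ is at most $ns_1^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-ns_1^2}=2\delta$. So under one of the two distributions, $|M-M^*|\ge2Cs_1R^2$ with probability at least $\delta$. Now apply (4). □

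### 4.2 Failure for a New Pool

Let $\overline J(M)=\mathbb EJ(M)$ be the objective in which both the query and the pool are drawn afresh.

**THEOREM 3.** *There is an instance with $d=k=R=1$, $\lambda=0$, $C=1/16$, no background, and ranking by the cosine of nonnegative tag vectors, for which the following hold as $n\to\infty$.*

*(i) $\widehat M$ converges in distribution to a variable equal to $1/48$ with probability $4/9$ and to $0$ otherwise.*

*(ii) With probability at least $4/9-o(1)$, replacing one image can move $\widehat M$ by $1/48-o(1)$.*

*(iii) With probability at least $4/9-o(1)$, we have $\overline J(\widehat M)-\min_{M\ge0}\overline J(M)\ge1/20000$.*

The proof is in the Appendix. By Theorem 1 and (4), $\widehat M-M^*\to0$ in probability, so $M^*$ has the same random limit. In this example no deterministic matrix can serve as the center of localization.

## 5. RELATED WORK

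Our results connect the statistical theory of metric learning with work on stability and on nearest neighbor rules.

### 5.1 Distance Metric Learning

Generalization bounds for metric learning have been derived from stability [9], Rademacher complexity [5, 18] and robustness [2]. These works use independent tuples or all tuples formed from a sample. They do not treat tuples selected by rank within the sample.

The closest result in form is that of Sridharan, Shalev-Shwartz and Srebro [17]. They prove the uniform $O(\log(1/\delta)/n)$ comparison for regularized Lipschitz linear prediction from i.i.d. examples, and Lemma 2 follows their peeling argument. Theorem 1 obtains the same order for mined triplets, where the examples are dependent and the optimum is random.

### 5.2 Stability and Nearest Neighbor Rules

Building on [4], Klochkov and Zhivotovskiy [10] prove an $O(\log n\log(1/\delta)/n)$ bound for strongly convex empirical risk minimization with general Lipschitz losses. For approximate minimizers, their bound also contains the square root of the optimization error. Nguyen-Cung and Nguyen [14, 15] recently removed the factor $\log n$ from uniform stability bounds. By Theorem 3(ii), the uniform stability parameter of UDML need not tend to zero, so such bounds give no rate here.

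Liu et al. [13] localize a stable algorithm around its mean in a normed space. Lemma 3 applies this idea conditionally, once per stratum. Influence bounds that vary with the example appear in [7]. The reverse exposure in Lemma 4 is backwards analysis [16].

Classical exponential bounds for leave-one-out estimates of neighbor rules [6, 8] use a geometric limit on how many points can share a nearest neighbor. No such limit exists for farthest neighbors. Bax, Weng and Tian [1] avoid geometry by averaging corrected hold-out estimates over permutations, and obtain $O(\sqrt{(k+\ln n)/n})$ for a single $k$-nearest-neighbor classifier. Lemma 1 is related to their approach and to the telescoping decomposition in [4].

## 6. CONCLUSIONS

This paper studied the statistical value of triplets mined from the most and least relevant images of each query. With i.i.d. queries, bounded features and a fixed ranking rule, the UDML objective generalizes to new queries at the rate known for independent triplets, uniformly over metrics and for every $k$. The guarantee is relative to the training pool, and in general it cannot be extended to a new one.

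The results concern the triplet objective, not tagging precision. We leave open whether the term $C\lambda$ in Theorem 1 is necessary, and what happens when the ranking depends on the metric being learned.

## Appendix: Proof of Theorem 3

PROOF. Let the tag vector be $(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform on $[0,\pi/2]$. Let the feature be uniform on $\{-1,0,1\}$ and independent of $\varphi$. The positive of a query is then the image with the nearest angle, and its negative is the image with the farthest angle.

Let $\overline A$ be the mean of the $n$ triplet values, each of which lies in $[-4,4]$. We have $\widehat J(M)\ge\frac12M^2+\frac1{16}(1-\overline AM)$, with equality on $[0,1/4]$. Hence $\widehat M=\max\{\overline A,0\}/16$.

Condition on the angles. The average squared feature distance to the positives has mean $4/3$. Each feature occurs in at most three of its terms, so its variance is $O(1/n)$.

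Let $x'$ and $x''$ be the features of the two images with extreme angles. Every negative is one of these two images, and each serves a fraction of the queries that tends to $1/2$ in probability. The average squared feature distance to the negatives is thus $\frac23+\frac12(x'^2+x''^2)+o_P(1)$. Therefore

$$\overline A=\tfrac12(x'^2+x''^2)-\tfrac23+o_P(1).$$

The leading term equals $1/3$ when $x'$ and $x''$ are both nonzero, which has probability $4/9$. It is negative otherwise. This proves (i). On the event that both are nonzero, changing $x'$ to $0$ makes the leading term negative, which proves (ii).

For each $n$, the function $\overline J$ is deterministic and 1-strongly convex. Its minimizer is at distance at least $1/96$ from one of $0$ and $1/48$. By (i), its distance from $\widehat M$ is at least $1/100$ with probability at least $4/9-o(1)$. Strong convexity gives (iii). □
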